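# Irreducibility and Galois Groups for Integer Bohemian Upper Hessenberg Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\times n$ upper Hessenberg Toeplitz matrices with subdiagonal $1$, whose $n$ free entries are drawn independently, with a fixed law, from a finite population of at least two integers. For large $n$, the characteristic polynomial is irreducible over $\mathbb Q$ with probability at least $1-\exp(-n^{1/9})$. In particular, the family with population $\{-1,0,+1\}$ has $(1-o(1))\,n3^n$ distinct eigenvalues. If the population does not lie in one residue class modulo the square of a prime, the Galois group is $S_n$ with probability tending to $1$. The proofs are unconditional. The main tool is a deterministic bound on the number of pairwise coprime reducible polynomials near a polynomial with large critical values.

## 1. Introduction

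Fix a finite set of integers, called the population. The matrices whose free entries come from this set form a **Bohemian** family. Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton [1] singled out the upper Hessenberg Toeplitz family with subdiagonal $1$ and population $\{-1,0,+1\}$. They showed that its $3^n$ members of order $n$ have different characteristic polynomials, and they plotted all the eigenvalues for $n=14$.

Every point in such a plot is an algebraic integer. What is its degree, and how many different points are there? Counting polynomials does not settle this, because different polynomials can share factors. Factorization certainly occurs. The family contains the tridiagonal matrices whose characteristic polynomials are the Chebyshev polynomials $U_n(z/2)$. These are reducible for every $n\ge2$ and have abelian Galois groups.

We show that such behaviour is rare. Let the free entries be independent, with a fixed nonconstant law supported on finitely many integers.

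- For large $n$, the characteristic polynomial is irreducible over $\mathbb Q$ with probability at least $1-\exp(-n^{1/9})$ (Theorem 6.1). The number of distinct eigenvalues in the family is therefore asymptotically as large as possible (Corollary 6.2).
- If the population does not lie in one residue class modulo the square of a prime, the Galois group is $S_n$ with probability tending to $1$ (Theorem 8.2). This covers $\{0,1\}$, $\{-1,+1\}$, $\{-1,0,+1\}$ and every population containing two consecutive integers.

The irreducibility proof takes place in the complex plane. Changing entries in the top right corner barely moves the eigenvalues, so the eigenvalues of many matrices can be given common labels. A factor of a characteristic polynomial then becomes a vector of zeros and ones. Because resultants are integers, the vectors that come from coprime polynomials are nearly orthogonal for a logarithmic energy form. There is room for only $O(n)$ such vectors, and there are far more ways to fill the corner.

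## 2. Prior Work

The matrices of [1] have the form
$$
\mathbf M_n=\begin{bmatrix}
t_1&t_2&t_3&\cdots&t_n\\
1&t_1&t_2&\cdots&t_{n-1}\\
0&1&t_1&\cdots&t_{n-2}\\
\vdots&\ddots&\ddots&\ddots&\vdots\\
0&\cdots&0&1&t_1
\end{bmatrix},
$$
with characteristic polynomial $P_n(z)=\det(z\mathbf I-\mathbf M_n)$. We use the following identity from that paper, which holds for arbitrary entries.

**Proposition 2.1.** *With $P_0=1$,*
$$P_n(z)=zP_{n-1}(z)-\sum_{i=1}^n t_iP_{n-i}(z).$$

The height of $P_n$ is studied in [1, 2], and the geometry of its zeros in [3]. We know of no earlier theorem, conditional or not, on its typical factorization.

For polynomials with independent coefficients, the question goes back to Odlyzko and Poonen [4]. Breuillard and Varjú [5] proved irreducibility under the Riemann hypothesis for Dedekind zeta functions (ERH). Bary-Soroker, Koukoulopoulos and Kozma [6, 7] proved it unconditionally for coefficients uniform on at least $35$ consecutive integers, by reducing modulo four primes. Kogler [8] recently settled the case of coefficients $0,1$ by reversing one factor. Blachar, Breuillard and Kozma [9] obtained the full symmetric group for coefficients uniform on more than $e^{12}$ consecutive integers. In all of these results the constant term is taken to be nonzero.

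For matrices with independent entries, Eberhard [10] proved irreducibility under ERH, and unconditionally when the entries are uniform modulo a product of four distinct primes. Under ERH it is also known for symmetric matrices [11]. Closest to our setting is the work of Bary-Soroker, Garzoni and Sodin [12] on tridiagonal matrices, which also have only $n$ random entries. They assume ERH, and they obtain irreducibility and a Galois group that is either $A_n$ or $S_n$.

The unconditional methods above do not directly apply here. A small population gives too few polynomials for equidistribution modulo four primes. Also, the coefficients of $P_n$ are dependent and can be exponentially large, and reversing a factor does not preserve the family.

## 3. Upper Hessenberg Toeplitz Matrices

From now on $t_1,t_2,\dots$ are independent with a common law, whose support $\mathcal P\subset\mathbb Z$ is finite and has at least two elements. Put
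$$B=\max_{a\in\mathcal P}|a|,\qquad \theta=1-\min_{a\in\mathcal P}\Pr(t_1=a),\qquad \Delta=\{z:|z|\le 2B+5\}.$$
Every proper subset of $\mathcal P$ has probability at most $\theta<1$. Constants may depend on the law. In Sections 5 to 8, $n$ is sufficiently large.

Let $h_z(x)=1-zx+\sum_{i\ge1}t_ix^i$. Proposition 2.1 gives the first expansion below, and the second defines $W_j$:
$$\frac1{h_z(x)}=\sum_{n\ge0}P_n(z)x^n,\qquad \frac1{h_z(x)^2}=\sum_{j\ge0}W_j(z)x^j .$$

**Proposition 3.1.**

*(a) For $1\le i\le n$, the coefficient of $z^{n-i}$ in $P_n$ is $-(n-i+1)t_i$ plus an integer polynomial in $t_1,\dots,t_{i-1}$.*

*(b) $W_j=P_{j+1}'$. It has degree $j$ and depends only on $t_1,\dots,t_j$.*

*(c) There is a polynomial $P_n^\circ$, depending only on the $t_i$ with $i\le n/2$, such that*
$$P_n=P_n^\circ-\sum_{0\le j<n/2}t_{n-j}W_j. \tag{3.1}$$

*Proof.* Expand $1/h_z$ in powers of $z$. The coefficient in (a) is the coefficient of $x^i$ in $(1+\sum_j t_jx^j)^{-(n-i+1)}$, which has the stated form. Differentiating $1/h_z$ in $z$ gives (b).

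For (c), write $h_z=h^\circ+\tau$ with $\tau=\sum_{i>n/2}t_ix^i$. Then $1/h_z\equiv1/h^\circ-\tau/h_z^2 \pmod{x^{n+1}}$, because $x^{n+1}$ divides $\tau^2$. ∎

When $t_1,\dots,t_{n-\ell}$ are fixed, we call the possible polynomials $P_n$ their *completions*. By (a), two completions differ by a polynomial of degree less than $\ell$.

**Proposition 3.2.** *For any entries of modulus at most $B$, the zeros and critical points of $P_n$ lie in $|z|\le2B+2$, and $|P_n|>3^n$ outside $\Delta$. There is a constant $C_0\ge1$ such that every $g=\sum_{j<\ell}\xi_jW_j$ with $|\xi_j|\le2B$ satisfies*
$$|g|,\ |g'|<e^{C_0\ell}\quad\text{on }\Delta.$$

*Proof.* As in [3], conjugate $\mathbf M_n$ by a diagonal matrix so that the subdiagonal becomes $2$ and $t_i$ becomes $2^{1-i}t_i$. Every absolute row sum is then at most $2+2B$. Together with the Gauss–Lucas theorem, this gives the first sentence.

If $|z|\le2B+6$ and $|x|\le1/(8B+12)$, then $|h_z(x)-1|\le\frac12$. Cauchy's estimates now bound $|W_j|$ and $|W_j'|$ on $\Delta$ by $4(8B+12)^j$. ∎

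## 4. Polynomials with Large Critical Values

This section involves neither matrices nor probability. A *critical value* of $F$ is a number $F(w)$ with $F'(w)=0$. We call polynomials *coprime* if they have no common complex zero.

**Theorem 4.1.** *Let $K$ be a number field of degree $k$. Let $n\ge2$, $L\ge1$ and $A\ge40L\sqrt{kn}$. Let $F\in\mathbb C[z]$ be monic of degree $n$, with all critical values of modulus at least $e^A$.*

*Suppose that $G_1,\dots,G_m\in\mathbb Z[z]$ are monic of degree $n$, pairwise coprime and reducible over $K$, and that each satisfies*
$$|G_a(z)-F(z)|<e^L\quad\text{whenever }|F(z)|\le e^L .$$
*Then $m<2kn$.*

*Proof.* **Labelling the zeros.** On the disc $|\zeta|<e^A$, the polynomial $F$ has $n$ univalent inverse branches $\varphi_1,\dots,\varphi_n$ with disjoint images. Put
$$\lambda_i=\varphi_i(0),\qquad \rho_i=\frac{e^A}{4|F'(\lambda_i)|},\qquad D_i=\varphi_i(\{|\zeta|\le e^L\}).$$
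By Koebe's quarter theorem, the open discs with centres $\lambda_i$ and radii $\rho_i$ are disjoint. By Koebe's growth theorem, every point of $D_i$ is within $16e^{L-A}\rho_i\le\rho_i/(2n)$ of $\lambda_i$. Hence
$$\bigl|\log|\alpha-\beta|-\log|\lambda_i-\lambda_j|\bigr|\le\frac1n\qquad(\alpha\in D_i,\ \beta\in D_j,\ i\ne j). \tag{4.1}$$
Rouché's theorem, applied to $G_a(\varphi_i(\zeta))$ and $\zeta$, shows that $G_a$ has exactly one zero in each $D_i$. We give that zero the label $i$.

**The energy form.** Define a symmetric matrix $\mathbf E$ by
$$E_{ii}=\log|F'(\lambda_i)|,\qquad E_{ij}=-\log|\lambda_i-\lambda_j|\quad(i\ne j).$$
Its row sums vanish, because $F'(\lambda_i)=\prod_{j\ne i}(\lambda_i-\lambda_j)$.

Let $x\in\mathbb R^n$ have coordinate sum zero. Spread mass $x_i$ uniformly over the circle with centre $\lambda_i$ and radius $\rho_i$. The resulting signed measure has total mass zero, so its logarithmic energy is nonnegative:
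$$0\le-\sum_i x_i^2\log\rho_i-\sum_{i\ne j}x_ix_j\log|\lambda_i-\lambda_j|=x^{T}\mathbf Ex-(A-\log4)\|x\|^2 .$$
Thus $\mathbf E$ is positive semidefinite. If $S$ is a set of $d\le n/2$ labels, we subtract the mean from its indicator vector and find
$$\mathbf 1_S^T\mathbf E\mathbf 1_S\ge(A-\log4)\,d\Bigl(1-\frac dn\Bigr)\ge\frac{Ad}4. \tag{4.2}$$

For each $G_a$ choose a monic factor $Q\in\mathcal O_K[z]$ of degree $d$, with $1\le d\le n/2$. For each embedding $\sigma:K\to\mathbb C$, let $S_\sigma$ be the set of labels of the zeros of $Q^\sigma$. Associate to $G_a$ the vector $v=(\mathbf 1_{S_\sigma})_\sigma\in\mathbb R^{kn}$. On $\mathbb R^{kn}$ we use the semidefinite form
$$\langle v,w\rangle=\frac1k\sum_\sigma v_\sigma^T\mathbf Ew_\sigma .$$
By (4.2), $\langle v,v\rangle\ge Ad/4$.

**Near orthogonality.** Take two of our polynomials, $G$ and $H$. Denote their zeros by $\alpha_i,\beta_i$, their chosen factors by $Q,R$, their label sets by $S_\sigma,T_\sigma$, and their vectors by $v,w$. Suppose $d=\deg Q\le d'=\deg R$.

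Put $u_i=\log|H(\alpha_i)|$. This is finite by coprimality. Also $u_i\le L+1$, since $H(\alpha_i)=H(\alpha_i)-G(\alpha_i)$. Let
$$X=\frac1k\log|N_{K/\mathbb Q}\operatorname{Res}(Q,R)|=\frac1k\sum_\sigma\ \sum_{i\in S_\sigma,\ j\in T_\sigma}\log|\alpha_i-\beta_j| .$$
Both $\operatorname{Res}(Q,R)$ and $\operatorname{Res}(Q,H/R)$ are nonzero algebraic integers, and their product is $\operatorname{Res}(Q,H)$. Therefore
$$0\le X\le\frac1k\sum_\sigma\sum_{i\in S_\sigma}u_i\le(L+1)d .$$
The double sum here is nonnegative, and each of its $kd$ terms is at most $L+1$. Every subsum therefore has modulus at most $(L+1)kd$. In particular,
$$Y=\frac1k\sum_\sigma\sum_{i\in S_\sigma\cap T_\sigma}u_i\quad\text{satisfies}\quad|Y|\le(L+1)d .$$

By (4.1), $\log|\alpha_i-\beta_j|$ is within $1/n$ of $-E_{ij}$ when $i\ne j$. For the same reason,
$$\log|\alpha_i-\beta_i|=u_i-\sum_{j\ne i}\log|\alpha_i-\beta_j|$$
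is within $1$ of $u_i-E_{ii}$. Summing gives $|X-Y+\langle v,w\rangle|\le2d$, and so
$$|\langle v,w\rangle|\le(2L+4)d\le6L\sqrt{dd'} .$$

**Counting.** Let $\mathbf\Gamma$ be the Gram matrix of the $m$ normalized vectors. It has rank at most $kn$ and ones on its diagonal. Its other entries have modulus at most $24L/A\le0.6/\sqrt{kn}$. The Cauchy–Schwarz inequality for its eigenvalues gives
$$m^2=(\operatorname{tr}\mathbf\Gamma)^2\le kn\operatorname{tr}\mathbf\Gamma^2\le knm+0.36\,m^2 .$$
Hence $m<2kn$. ∎

**Remark 4.2.** The theorem is an arithmetic analogue of the bound on reducible members of a pencil of curves [13], with (4.2) in the role of Zariski's lemma on components of a fibre. The energy estimate is a weak form of the classical inequality for nonoverlapping domains [14]. Counting Diophantine objects by the angles between them goes back to Mumford [15]. The final trace argument is standard; see [16].

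## 5. Growth of the Characteristic Polynomials

To apply Theorem 4.1 we need large critical values. The growth comes from zeros of $h_z$ inside the unit disc, and we need such zeros for all $z\in\Delta$ at once.

Given an integer $N$, call a sequence in $\mathcal P^{\mathbb N}$ *slow* if there is $z\in\Delta$ for which $h_z$ has no zero in $|x|\le1-1/N$. We count slow sequences through approximate power sums, in the spirit of Dubickas and Konyagin [17].

**Proposition 5.1.** *For large $N$, the slow sequences have at most $\exp(O(\sqrt N\log N))$ different initial segments $(t_1,\dots,t_N)$.*

*Proof.* Take a slow sequence and a corresponding $z$. Put $r=1-1/N$ and write $\log h_z(x)=\sum_{j\ge1}b_j(z)x^j$.

On $|x|\le r$ we have $|h_z|\le N^2$. Thus $u=2\log N-\log|h_z|$ is nonnegative and harmonic there, with $u(0)=2\log N$. It follows that
$$d\nu=\frac{u(re^{i\vartheta})\,d\vartheta}{4\pi\log N}$$
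is a probability measure on $[0,2\pi)$, and that
$$b_j(z)=-4r^{-j}\log N\int e^{-ij\vartheta}\,d\nu .$$

Sample $\lceil\sqrt N\rceil$ angles from $\nu$. By Hoeffding's inequality, some sample reproduces all these integrals for $j\le N$ to within $N^{-1/5}$. Round its angles to multiples of $2\pi/N^2$. Since $r^{-j}\le4$ for $j\le N$, the rounded sample determines $b_1(z),\dots,b_N(z)$ to within $o(1)$.

By Harnack's inequality, $|h_z|\ge N^{-4\sqrt N}$ on $|x|\le r(1-N^{-1/2})$. Choose $z'$ within $N^{-5\sqrt N}$ of $z$ from a fixed net of $O(N^{10\sqrt N})$ points. Then $|h_{z'}/h_z-1|\le N^{-\sqrt N}$ on this smaller disc. Cauchy's estimate gives
$$|b_j(z')-b_j(z)|\le N^{-\sqrt N}e^{O(\sqrt N)}=o(1)\qquad(j\le N).$$

Label the sequence by $z'$ and the rounded sample. There are $\exp(O(\sqrt N\log N))$ labels. Suppose two sequences with the same label first differ at an index $j\le N$. Their values of $b_j(z')$ differ by $o(1)$. But $b_j(z')$ is $t_j$ plus a polynomial in $z',t_1,\dots,t_{j-1}$, so these values differ by a nonzero integer. This is a contradiction. ∎

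For the rest of this section and the next, put
$$N=\lceil n^{0.115}\rceil,\qquad \kappa=n^{-0.12}.$$
Call the first half $(t_i)_{i\le n/2}$ *regular* if $(t_1,\dots,t_N)$ does not begin a slow sequence. For some $c>0$,
$$\Pr(\text{the first half is not regular})\le\theta^Ne^{O(\sqrt N\log N)}\le e^{-cN}. \tag{5.1}$$

**Proposition 5.2.** *Fix a regular first half. For every $z\in\Delta$, $w\in\mathbb C$ and integer $\ell$ with $n^{1/4}\le\ell\le\lceil n/2\rceil$,*
$$\Pr\Bigl(\Bigl|\sum_{j<\ell}t_{n-j}W_j(z)-w\Bigr|\le e^{\kappa\ell}\Bigr)\le e^{-\kappa\ell}.$$

*Proof.* The $W_j$ in the sum depend only on the first half. Extend that half arbitrarily to a sequence in $\mathcal P^{\mathbb N}$. By regularity, $h_z$ has a zero $x_0$ with $|x_0|\le1-1/N$.

Put $\mu_j=\max_{i<j}|W_i(z)|$, so that $\mu_1=1$. The coefficient of $x^m$ in $h_z^2$ is $O(m+1)$. The identity $h_z^2\sum W_jx^j=1$ therefore gives $\mu_{j+1}\le n^3\mu_j$ for $j<n$. It also gives
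$$h_z(x)^2\sum_{j<\ell}W_j(z)x^j=1+\sum_{m\ge\ell}d_mx^m,\qquad d_m=O\bigl(\ell(m+1)\mu_\ell\bigr).$$
Setting $x=x_0$, we get $1=O(\ell^2N^2e^{-\ell/N}\mu_\ell)$. Hence $\mu_\ell\ge e^{2\ell/(3N)}$.

Let $s=\lceil\ell/(12N\log n)\rceil$, and put $y_i=n^{4(i-1)}e^{\ell/(3N)}$ for $1\le i\le s$. Then $1<y_i\le\mu_\ell$. The first index $j_i$ with $|W_{j_i}(z)|\ge y_i$ satisfies $j_i<\ell$ and $|W_{j_i}(z)|<n^3y_i$. So each of these $s$ weights exceeds the preceding one in modulus by a factor greater than $n$.

Condition on all entries except $t_{n-j_1},\dots,t_{n-j_s}$. Two different choices of these $s$ entries give sums at distance at least $y_1/2>2e^{\kappa\ell}$. At most one choice lies in our event, so its probability is at most $\theta^s\le e^{-\kappa\ell}$. ∎

Now put
$$\ell_1=\Bigl\lfloor\frac{\kappa n}{10C_0}\Bigr\rfloor,\qquad A=\kappa\ell_1-1\asymp n^{0.76}.$$

**Proposition 5.3.** *Given a regular first half, the probability that $P_n$ has a critical value of modulus less than $e^A$ is at most $e^{-\sqrt n}$.*

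*Proof.* Let $\delta=e^{-\kappa n/6}$, and take a $\delta$-net in $\Delta$ with $O(\delta^{-2})$ points. By (3.1) and Proposition 5.2, with probability $1-O(\delta)$ we have
$$|P_n|>e^{\kappa n/2}\quad\text{at every point of the net}. \tag{5.2}$$

Write $P_n=F-g$, where $g=\sum_{j<\ell_1}t_{n-j}W_j$. Thus $F$ is the characteristic polynomial obtained by replacing the last $\ell_1$ entries by zero. On $\Delta$ we have $|g|,|g'|<e^{\kappa n/10}$.

Suppose that (5.2) holds, that $P_n'(w)=0$, and that $|P_n(w)|<e^A$. Let $U$ be the component of $\{z:|F(z)-F(w)|<1\}$ that contains $w$. Since $w\in\Delta$, we have $|F|\le3e^{\kappa n/10}$ on $U$. So $U\subset\Delta$ by Proposition 3.2, and $|P_n|\le4e^{\kappa n/10}$ on $U$.

Every $z\in U$ is within $n\delta$ of a zero of $P_n$. Otherwise a nearest net point $z'$ would satisfy $|P_n(z')|\le(1+1/n)^n|P_n(z)|$, contrary to (5.2). As $U$ is connected, its diameter is at most $2n^2\delta$.

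If $U$ contained no critical point of $F$, then $F$ would map it conformally onto a disc of radius $1$ centred at $F(w)$. Cauchy's estimate for the inverse map would give $|F'(w)|\ge1/(2n^2\delta)$. This is impossible, because $|F'(w)|=|g'(w)|<e^{\kappa n/10}$.

So $U$ contains a critical point $w_0$ of $F$, and
$$|F(w_0)-g(w_0)|\le e^A+1+2n^2\delta\,e^{\kappa n/10}\le e^{\kappa\ell_1}. \tag{5.3}$$
The critical points of $F$ lie in $\Delta$ and do not depend on the last $\ell_1$ entries. By Proposition 5.2, (5.3) holds at one of them with probability at most $ne^{-\kappa\ell_1}$. Finally, $O(\delta)+ne^{-\kappa\ell_1}\le e^{-\sqrt n}$. ∎

## 6. Irreducible Characteristic Polynomials

We prove irreducibility over many number fields at once, since Section 8 needs this.

**Theorem 6.1.** *Let the entries be independent, with a fixed nonconstant law supported on finitely many integers. For all large $n$,*
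$$\Pr(P_n\text{ is reducible over }\mathbb Q)\le\exp(-n^{1/9}).$$
*More generally, let $\mathcal K$ be any deterministic collection of at most $\exp(n^{1/9})$ number fields, each of degree at most $n^{1/100}$. The same bound holds for the probability that $P_n$ is reducible over some field in $\mathcal K$.*

*Proof.* Put $\ell=\lceil n^{1/4}\rceil$ and $L=C_0\ell$. For $k\le n^{1/100}$ we have $40L\sqrt{kn}=O(n^{0.755})$, which is less than $A$.

Fix $t_1,\dots,t_{n-\ell}$ with regular first half. Suppose that some completion $F$ has all its critical values of modulus at least $e^A$. By (5.1) and Proposition 5.3, the choices we are omitting have total probability at most $e^{-cN}+e^{-\sqrt n}$.

By (3.1) and Proposition 3.2, every completion $G$ satisfies $|G-F|<e^L$ on $\Delta$. Also $\Delta$ contains the set where $|F|\le e^L$.

Fix $K\in\mathcal K$, of degree $k$. Among the completions that are reducible over $K$, choose a maximal pairwise coprime collection. By Theorem 4.1 it has fewer than $2kn$ members. Together they have at most $2n^3$ zeros, all in $\Delta$.

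By maximality, every completion that is reducible over $K$ vanishes at one of these points. Proposition 5.2 bounds the probability of vanishing at any one of them by $e^{-\kappa\ell}\le\exp(-n^{0.13})$. The probability in the theorem is therefore at most
$$e^{-cN}+e^{-\sqrt n}+2n^3\exp(n^{1/9}-n^{0.13}).$$
This is at most $\exp(-n^{1/9})$ for large $n$, because $0.115>1/9$. ∎

**Corollary 6.2.** *Let $\mathcal P$ be a finite set of at least two integers. Let $\Lambda_n$ be the set of all eigenvalues of all matrices $\mathbf M_n$ with population $\mathcal P$. For large $n$,*
$$\bigl(1-e^{-n^{1/9}}\bigr)\,n\,(\#\mathcal P)^n\le\#\Lambda_n\le n\,(\#\mathcal P)^n .$$

*Proof.* Apply Theorem 6.1 to the uniform law. Different matrices have different characteristic polynomials, by Proposition 3.1(a). Different monic irreducible polynomials have simple zeros and no zero in common. ∎

**Remark 6.3.** By the Borel–Cantelli lemma, almost every infinite matrix of this kind has only finitely many leading principal submatrices with reducible characteristic polynomial. Also, changing $t_1$ only translates $z$. So Theorems 6.1 and 8.2 apply equally to the zero diagonal family pictured in [1].

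## 7. Characteristic Polynomials Modulo Primes

We turn to the Galois group. Call a prime *large* if it exceeds $2B+2$. Such a prime is at least $5$, and the elements of $\mathcal P$ are distinct modulo it. Irreducible polynomials over $\mathbb F_p$ are always taken to be monic.

**Proposition 7.1.** *Fix a finite set $\Pi$ of large primes. There is $c_\Pi>0$ with the following property for all large $n$. For $p\in\Pi$, let $\Psi_p\in\mathbb Z[z]$ be monic, squarefree modulo $p$, and of degree at most $n/40$. Let $\mathcal R$ be a quotient of the additive group*
$$\prod_{p\in\Pi}\mathbb Z[z]/(p^2,\Psi_p^3).$$
*Then $P_n$ takes each value in $\mathcal R$ with probability within $e^{-c_\Pi n}$ of $1/\#\mathcal R$.*

*Proof.* Second derivatives of polynomials of degree less than $5\deg\Psi_p$ fill out $\mathbb F_p[z]/(\Psi_p^3)$. To see this, extend scalars to $\overline{\mathbb F}_p$, prescribe Taylor coefficients up to order $4$ at each zero of $\Psi_p$, and note that $2$, $6$ and $12$ are nonzero. Hence the $(z^j)''$ with $j<n/8$ generate $\mathcal R/p\mathcal R$ for each $p\in\Pi$, and so they generate $\mathcal R$.

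Let $\psi$ be a nontrivial character of $\mathcal R$. Let $i<n/8$ be least such that $\omega=\psi((z^{i+1})'')\ne1$. Since the $P_j$ are monic, $\psi(P_{j+1}'')$ equals $1$ for $j<i$ and equals $\omega$ for $j=i$.

For $n/4\le m\le n/2$, differentiate (3.1) with $m$ in place of $n$:
$$W_{m-1}=(P_m^\circ)'-\sum_{j<m/2}t_{m-j}P_{j+1}'' .$$
As $i<m/2$, this shows that $\psi(W_{m-1})$ is $\omega^{-t_{m-i}}$ times a function of $t_1,\dots,t_{m-i-1}$.

The order of $\omega$ exceeds $2B$. So, conditionally on these earlier entries, $\psi(W_{m-1})\ne1$ with probability at least $1-\theta$. By Azuma's inequality, outside an event of exponentially small probability, $\psi(W_j)\ne1$ for at least $(1-\theta)n/8$ indices $j<n/2$.

Now condition on the first half. By (3.1), the conditional expectation of $\psi(P_n)$ has modulus
$$\prod_{j<n/2}\Bigl|\sum_{a\in\mathcal P}\Pr(t_n=a)\,\psi(W_j)^{-a}\Bigr| .$$
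Each factor with $\psi(W_j)\ne1$ is at most a constant less than $1$, which depends only on $\Pi$ and the law. Thus $|\mathbb E\,\psi(P_n)|\le e^{-c_\Pi n}$. Fourier inversion finishes the proof. ∎

Equidistribution does not reach repeated factors of very high degree. We handle those with an auxiliary polynomial, in the manner of Stepanov [18].

**Proposition 7.2.** *Fix a large prime $p$ and an integer $D\ge0$. The probability that $P_n \bmod p$ has a repeated irreducible factor of degree greater than $D$ is at most*
$$\frac{p^{-D}}{p-1}+o(1).$$

*Proof.* We work in $\mathbb F_p[z]$. Choose $0<\alpha\le1/40$ with $\alpha\log p<c_{\{p\}}$. By Proposition 7.1, the factors of degree at most $\alpha n$ contribute at most $\sum_{d>D}p^dp^{-2d}+o(1)$, which is the stated bound.

Call a polynomial *bad* if it has a repeated irreducible factor of degree greater than $\alpha n$. It remains to show that $P_n$ is bad with probability $o(1)$.

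First, for each fixed nonzero $\Phi\in\mathbb F_p[z,X,Y]$,
$$\Pr\bigl(\Phi(z,P_n,P_n')=0\bigr)\to0. \tag{7.1}$$
Indeed, if $\xi$ has sufficiently large degree $d$ over $\mathbb F_p$, then $\Phi(\xi,X,Y)\ne0$. Apply Proposition 7.1 modulo the square of the minimal polynomial of $\xi$. It shows that $(P_n(\xi),P_n'(\xi))$ is asymptotically uniform on $\mathbb F_{p^d}^2$. The upper limit in (7.1) is therefore at most $p^{-d}\deg\Phi$, and $d$ can be arbitrarily large.

Fix an integer $s>2/\alpha$, and put $m=s(s+1)/2$. Fix also an integer $\ell$. Call $t_1,\dots,t_{n-\ell}$ *crowded* if they have $m$ bad completions $G_1,\dots,G_m$ that are distinct modulo $p$.

In that case let $\phi_a$ be a repeated irreducible factor of $G_a$ of degree greater than $\alpha n$. The $\phi_a$ are distinct for large $n$, because the differences of the $G_a$ are nonzero and have degree less than $\ell$.

Put $g_a=P_n-G_a$, which also has degree less than $\ell$. There are more than $m$ monomials of degree at most $s$ in $X,Y$. By linear algebra over $\mathbb F_p(z)$, some nonzero $\Phi\in\mathbb F_p[z,X,Y]$ of degree at most $s$ in $X,Y$ satisfies
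$$\Phi(z,g_a,g_a')=0\qquad(1\le a\le m).$$
There are only finitely many possible tuples $(g_a)$. So $\Phi$ can be taken from a finite list that does not depend on $n$.

Modulo $\phi_a$ we have $P_n\equiv g_a$ and $P_n'\equiv g_a'$. Thus $\phi_1\cdots\phi_m$ divides $\Phi(z,P_n,P_n')$. The divisor has degree greater than $m\alpha n$, while $\Phi(z,P_n,P_n')$ has degree at most $sn+O(1)$. Since $m\alpha>s$, we get $\Phi(z,P_n,P_n')=0$. By (7.1), crowded choices have probability $o(1)$.

A choice that is not crowded has fewer than $m$ bad completions modulo $p$. Each has conditional probability at most $\theta^{\ell/2}$. This is because, by Proposition 3.1(a), the coefficient of $z^j$ determines $t_{n-j}$ from the earlier entries whenever $p\nmid j+1$.

So $P_n$ is bad with probability at most $m\theta^{\ell/2}+o(1)$. Now let $\ell\to\infty$. ∎

As in [9], we next look for a prime that divides the discriminant exactly once.

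**Proposition 7.3.** *With probability tending to $1$, the polynomial $P_n$ is separable and its Galois group over $\mathbb Q$ contains a transposition.*

*Proof.* For a large prime $p$, let $\mathcal E_p$ be the event that some $a\in\{0,\dots,p-1\}$ satisfies the following conditions:

1. $z-a$ has multiplicity exactly $2$ in $P_n\bmod p$;
2. no other irreducible factor of $P_n\bmod p$ is repeated;
3. $p^2\nmid P_n(a)$.

On this event, Hensel's lemma factors $P_n$ over $\mathbb Z_p$ into a quadratic that is Eisenstein in $z-a$ and a coprime factor that is separable modulo $p$. The inertia group at $p$ exchanges the zeros of the quadratic and fixes all the others. So it suffices to show that some $\mathcal E_p$ occurs.

Fix a finite set $\Pi$ of large primes and an integer $D\ge1$. Define $\mathcal E_p^D$ by imposing condition 2 only on factors of degree at most $D$. Let $\Psi_p$ be a monic lift of the product of all irreducibles of degree at most $D$. Then $\mathcal E_p^D$ depends only on $P_n$ modulo $(p^2,\Psi_p^3)$.

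By Proposition 7.1, these events are asymptotically independent. The limiting probability of $\mathcal E_p^D$ is at least
$$p\cdot p^{-2}\Bigl(1-\frac1p\Bigr)^2\prod_{\phi\text{ irreducible}}\bigl(1-p^{-2\deg\phi}\bigr)=\frac1p\Bigl(1-\frac1p\Bigr)^3\ge\frac1{2p}.$$
By Proposition 7.2, the upper limit of the probability that no $\mathcal E_p$ occurs is at most
$$\prod_{p\in\Pi}\Bigl(1-\frac1{2p}\Bigr)+\sum_{p\in\Pi}p^{-D}.$$
Let $D\to\infty$, and then enlarge $\Pi$. The bound tends to $0$ because $\sum1/p$ diverges. ∎

## 8. Maximal Galois Groups

It remains to rule out intermediate fields. Call $n$ *admissible* if there is no prime $p\mid n$ for which all elements of $\mathcal P$ are congruent modulo $p^2$.

**Proposition 8.1.** *Consider the event that $P_n$ is irreducible and that the field generated by one of its zeros has a subfield of degree between $2$ and $n^{1/100}$. Its probability tends to $0$ as $n\to\infty$ through admissible values.*

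*Proof.* Let $\lambda$ be the zero. Choose such a subfield $K$ of least degree $k\ge2$. Then $k\mid n$, and every irrational element of $K$ generates $K$.

Let $Q\in\mathcal O_K[z]$ be the minimal polynomial of $\lambda$ over $K$, so that $P_n=\prod_\sigma Q^\sigma$. Write
$$\widetilde P(x)=x^nP_n(1/x),\qquad x^{n/k}Q(1/x)=1+q_1x+q_2x^2+\cdots,\qquad J=\lceil n^{1/20}\rceil .$$

Suppose first that one of $q_1,\dots,q_J$ is irrational. It is an algebraic integer that generates $K$, and by Proposition 3.2 all its conjugates have modulus at most $n^{2J}$. Counting the possible minimal polynomials places $K$, up to isomorphism, in a deterministic list of
$$\exp\bigl(O(n^{2/100}J\log n)\bigr)\le\exp(n^{1/9})$$
fields. Since $P_n$ is reducible over $K$, Theorem 6.1 shows that this case has probability $o(1)$.

Otherwise $q_1,\dots,q_J$ are integers. For a prime $p\mid k$ we then have
$$\widetilde P\equiv S^p\pmod{x^{J+1}}\quad\text{for some }S=1+s_1x+s_2x^2+\cdots\in\mathbb Z[x]. \tag{8.1}$$
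We bound the probability of (8.1) for each prime $p\mid n$ with $p\le n^{1/100}$. The coefficient of $x^i$ in $\widetilde P$ is $-(n-i+1)t_i$ plus a function of earlier entries. When $p\mid i$, the factor $n-i+1$ is prime to $p$.

Suppose that $\mathcal P$ is not constant modulo $p$. By uniqueness of the formal $p$th root, $t_1,\dots,t_{i-1}$ determine $s_1,\dots,s_{i-1}$ for $i\le J$. When $p\mid i$, the coefficient of $x^i$ in $S^p$ is congruent to $s_{i/p}$ modulo $p$. So the earlier entries determine $t_i\bmod p$ for each positive multiple $i\le J$ of $p$. Thus (8.1) has probability at most $\theta^{\lfloor J/p\rfloor}$.

Suppose instead that $\mathcal P$ is constant modulo $p$. Then $\widetilde P\bmod p$ is not random. Since $S^p\equiv S(x^p)\pmod p$, the residues $s_i\bmod p$ for $i\le J/p$ are prescribed. These in turn prescribe the coefficients of $S^p$ modulo $p^2$ up to degree $J/p$. So the earlier entries determine $t_i\bmod p^2$ for each positive multiple $i\le J/p$ of $p$. By admissibility, (8.1) has probability at most $\theta^{\lfloor J/p^2\rfloor}$.

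As $J/p^2\ge n^{0.03}$, the sum of these bounds over $p$ tends to $0$. ∎

**Theorem 8.2.** *Let the entries be independent, with a fixed nonconstant law of finite support $\mathcal P\subset\mathbb Z$. If $\mathcal P$ does not lie in one residue class modulo the square of any prime, then*
$$\Pr\bigl(\operatorname{Gal}(P_n/\mathbb Q)=S_n\bigr)\to1\qquad(n\to\infty).$$
*Without this condition on $\mathcal P$, the same limit holds along admissible $n$.*

*Proof.* Under the condition on $\mathcal P$ every $n$ is admissible, so we prove the second statement. A primitive permutation group that contains a transposition is the full symmetric group. By Theorem 6.1 and Proposition 7.3, it is enough to show that the Galois group is transitive and imprimitive with probability $o(1)$.

Suppose that it is transitive and preserves $k$ blocks of size $b$, where $kb=n$ and $k,b\ge2$. Fix $0<\beta\le1/100$. The blocks correspond to a subfield of degree $k$, so Proposition 8.1 disposes of the case $k\le n^\beta$. For the other cases we examine cycle lengths, as in [6, 19].

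Fix a large prime $p$. By Proposition 7.2, $P_n\bmod p$ is squarefree except with probability at most $1/(p-1)+o(1)$. When it is squarefree, the degrees of its irreducible factors are the cycle lengths of an element of the Galois group. Each cycle has length $fd$, where $f\le k$ is the number of blocks it meets and $d\le b$ is the number of its points in each of them.

Let $\mathcal D$ be a set of integers with $\min\mathcal D\to\infty$ and $\max\mathcal D=o(n)$. Count the distinct irreducible factors of $P_n\bmod p$ with degree in $\mathcal D$. Proposition 7.1, applied to single factors and to pairs, shows that this count has mean $\mu+o(1)$ and variance at most $\mu+o(1)$, where
$$\mu=\sum_{j\in\mathcal D}\frac1j .$$
The accumulated error from that proposition is only $p^{o(n)}e^{-c_{\{p\}}n}$. If $\mu$ is bounded away from zero, Chebyshev's inequality shows that such a factor exists except with probability at most $1/\mu+o(1)$.

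**The case $k,b>n^\beta$.** Here $k,b<n^{1-\beta}$, so no cycle length has a prime factor as large as $n^{1-\beta}$. Let $\mathcal D$ consist of the products $qr$, with $q$ prime, $n^{1-\beta}\le q\le n^{1-\beta/2}$ and $1\le r\le n^{\beta/4}$. By Mertens' theorem, $\mu\to\infty$. So a forbidden cycle length occurs with probability $1-o(1)$.

**The case $2\le b\le n^\beta$.** Let $\mathcal D$ be the set of primes in $(n^\beta,n^{1/2}]$, so that $\mu\to\log(1/(2\beta))$. A cycle of prime length $q\in\mathcal D$ must have $d=1$ and $f=q$. Since $b\ge2$, the same $q$ blocks contain another cycle, of length $qr$ with $r\le n^\beta$. By Proposition 7.1, the expected number of pairs of distinct irreducible factors with such degrees is at most
$$\sum_{q>n^\beta}\ \sum_{r\le n^\beta}\frac1{q^2r}+o(1)=o(1).$$

The events used in these two cases do not depend on $k$ or $b$. The probability of a transitive imprimitive group is therefore at most
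$$\frac1{p-1}+\frac1{\log(1/(2\beta))}+o(1).$$
Let $n\to\infty$, and then let $p\to\infty$ and $\beta\to0$. ∎

## 9. Concluding Remarks

For the family of [1], almost every characteristic polynomial is irreducible with Galois group $S_n$, and the eigenvalue plot of order $n$ contains $(1-o(1))\,n3^n$ different points. The feature that makes the proof work is the small effect of the corner entries on the spectrum. The same feature is used in [3] to explain the fractal edges of the plots.

Several questions remain. We have not optimized the exponent $1/9$, and Theorem 8.2 comes with no rate. We expect its congruence condition to be unnecessary, but for a population such as $\{0,9\}$ we obtain $S_n$ only along orders prime to $3$. Irreducibility needs no such restriction.

Theorem 4.1 makes no reference to Toeplitz structure. It would be interesting to know which other Bohemian families have large critical values, together with enough entries that change the characteristic polynomial only slightly.
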